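# The Sample Cost of Adversarial Robustness in Sparse Linear Regression: Sharp Rates for Every $\ell_q$ Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear model can be learned from a sample logarithmic in the dimension $p$. Its best adversarially robust predictor, however, also depends on the covariate distribution, which cannot be estimated from such a sample. We determine when robustness can be learned nonetheless. For every $\ell_q$ attack, $1\le q\le\infty$, we find the minimax excess adversarial risk and the minimax estimation error up to constant factors. The result covers any numbers of labeled and unlabeled observations and unknown sub-Gaussian designs with unstructured covariance. For $q\le2$, order $p$ observations are necessary, even for a known $1$-sparse model and nonlinear predictors. For $2<q<4$, the dimension enters only logarithmically, but robustness adds a slow term $(s\log p/N)^{(q-2)/2}$ in high dimension, where $s$ is the sparsity and $N$ counts all observations. For $q\ge4$, robustness has no cost in rate. For estimation error the second transition is at $q=3$. A two-stage method with truncated gradients attains all these rates, whereas adversarial training needs at least order $p^{2/q}$ observations when $2<q<\infty$. We also determine how sparsity of the model passes to the robust predictor.

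## 1 Introduction

Predictors that are accurate on clean inputs can fail under small, deliberately chosen perturbations. Protection against such attacks may require more data [16], and unlabeled observations can supply some of it [5]. Linear regression is a basic model in which these effects can be quantified [7, 10, 14].

Xing, Zhang and Cheng [21] asked whether model structure, such as sparsity, reduces this demand. For Gaussian designs and $\ell_2$ attacks, they showed that the robust coefficient vector $\theta^*$ depends on the covariance $\Sigma$ as well as on the true coefficients $\theta_0$. Their estimator plugs in estimates of both, so their high-dimensional results require $\Sigma$ to be approximately banded. They left open the treatment of non-Gaussian designs and the relation between the sparsity of $\theta_0$ and that of $\theta^*$.

This leads to two questions. (1) Is sparsity of $\theta_0$ alone enough for robust learning in high dimension, as it is for standard learning? (2) If so, at what rate and by which method?

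We answer both, for every $\ell_q$ attack.

- In Section 2, we show that restricting a robust predictor to $k$ features costs excess risk of order $(s/k)^{(q-2)_+/2}$ in the worst case. For $q=\infty$, $\theta^*$ has $O(s)$ nonzero entries.
- In Sections 3 and 4, we prove matching minimax bounds for $n$ labeled observations among $N$ in total. The estimator never estimates $\Sigma$ and does not need a Gaussian design.
- In Section 5, we show that for $2<q<\infty$, adversarial training needs polynomially many samples in $p$, although $O(\log p)$ suffice. We also quantify the need for unlabeled data, and extend the method to dense models and to classification.

For example, when $s\log p\le n\le N\le\sqrt p$, the minimax rates at the least favorable attack radius are as follows.

| Attack | Excess adversarial risk | Squared error for $\theta^*$ |
|---|---|---|
| $1\le q\le2$ | $1$ | $1$ |
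| $2<q<3$ | $\frac{s\log p}{n}+\big(\frac{s\log p}{N}\big)^{(q-2)/2}$ | $\frac{s\log p}{n}+\big(\frac{s\log p}{N}\big)^{q-2}$ |
| $3\le q<4$ | $\frac{s\log p}{n}+\big(\frac{s\log p}{N}\big)^{(q-2)/2}$ | $\frac{s\log p}{n}$ |
| $4\le q\le\infty$ | $\frac{s\log p}{n}$ | $\frac{s\log p}{n}$ |

The closest earlier result is the $p/N$ estimation term obtained in [21] for $q=2$ and $p\ll N$. Scetbon and Dohmatob [15] gave a consistent two-stage estimator for general norms, and [7] describes accuracy–robustness tradeoffs for general norms. Dan, Wei and Ravikumar [6] obtained sharp rates, linear in $p$, for robust Gaussian classification. The high-dimensional analyses [17, 20] use robust training as a regularizer and bound the *standard* prediction error. General guarantees use Rademacher complexity [2, 22] or VC dimension [9, 12], and are polynomial in $p$ for linear predictors in our setting when $q<\infty$. To our knowledge, the transitions at $q=2,3,4$ have not been identified before.

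**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $q'$ for the conjugate exponent of $q$. For a vector $v$, $v_{(j)}$ is its $j$th largest absolute entry, $v_J$ keeps the entries in $J$ and sets the others to zero, and $v^{[r]}$ has entries $\operatorname{sign}(v_i)|v_i|^r$. Euclidean projection onto a set $\mathcal C$ is $\Pi_{\mathcal C}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $q$ and the design constant $K$ below.

## 2 Properties of Adversarial Risk

Consider the model
$$y=x^\top\theta_0+\epsilon,\qquad \theta_0\in\Theta_s:=\{\theta\in\mathbb R^p:\|\theta\|_0\le s,\ \|\theta\|\le1\},$$
where $\epsilon\sim N(0,1)$ is independent of $x$ and $1\le s\le p/8$. Fix $K\ge2$. The law $P$ of $x$ is an unknown member of the class $\mathcal P_K$ defined by
$$\mathbb Ee^{v^\top x}\le e^{K\|v\|^2/2},\qquad \mathbb E(v^\top x)^2\ge\|v\|^2/K\qquad\text{for all }v.$$
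This class contains every $N(0,\Sigma)$ with eigenvalues in $[1/K,K]$, as well as many discrete designs. We observe $N$ independent covariate vectors, of which $n\ge2$ are labeled.

For an attack radius $\delta\ge0$, the adversarial prediction risk is
$$R(\theta)=\mathbb E\max_{\|x^*-x\|_q\le\delta}(\theta^\top x^*-y)^2=\mathbb E\big(|x^\top\theta-y|+\delta\|\theta\|_{q'}\big)^2.$$
Let $\theta^*$ be its minimizer and $\mathcal E(\theta)=R(\theta)-R(\theta^*)$. We separate the norm from the smooth part by writing $R(\theta)=F(\theta,\delta\|\theta\|_{q'})$, where
$$F(\theta,t)=\mathbb E\,\ell\big(x^\top(\theta-\theta_0),t\big),\quad \ell(r,t)=r^2+1+2tA(r)+t^2,\quad A(r)=\mathbb E|r-\epsilon|.$$
Throughout,
$$a=(q-2)_+,\qquad \omega=s^{(1/2-1/q)_+},\qquad \delta_*=\frac1{8K\omega},\qquad T=K+1.$$
The number $\omega$ is the largest $\ell_{q'}$ norm on $\Theta_s$. Thus an attack of radius $\delta_*$ can move the predictions of a sparse model by a constant.

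**Proposition 1.** *Let $\delta>0$, $t^*=\delta\|\theta^*\|_{q'}$ and $z^*=(\theta^*,t^*)$.*

1. *On $\{t\ge0\}$, $F$ is convex and increasing in $t$, and $\nabla^2F\succeq c(K,M)I$ wherever $\|\theta-\theta_0\|\le M$. For $t\le T$, we have $\nabla^2F\preceq LI$ with $L=L(K)$, and $\|\nabla_\theta F\|\lesssim\|\theta-\theta_0\|$.*
2. *The minimizer is unique, $t^*\le T$, $\|\theta^*\|_{q'}\le\omega$, and $\|\theta^*-\theta_0\|\le4K(1\wedge\delta\omega)$.*
3. *There are $\nu\asymp1$ and $w\in\mathbb R^p$ with $\|w\|\lesssim\omega$ such that*
$$\nabla F(z^*)=(-\nu\delta w,\ \nu),\qquad \|w\|_q\le1,\qquad w^\top\theta^*=\|\theta^*\|_{q'}.\tag{1}$$
4. *For every $\theta$, $\mathcal E(\theta)\ge\nu\delta(\|\theta\|_{q'}-w^\top\theta)$ and $\mathcal E(\theta)\gtrsim1\wedge\|\theta-\theta^*\|^2$.*

The key fact is $\|w\|\lesssim\omega$. The optimal attack direction $w$ has bounded *Euclidean* length, although for $q>2$ the $\ell_q$ ball contains much longer vectors. This determines how sparse $\theta^*$ is.

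**Theorem 1.** *If $2<q<\infty$, then $\theta^*_{(j)}\lesssim s^{-1/2}(s/j)^{(q-1)/2}$ for all $j$. If $q=\infty$, then $\|\theta^*\|_0\lesssim s$. For $1\le q<\infty$ and $s\le k\le p/8$,*
$$\sup_{\delta\ge0,\ \theta_0\in\Theta_s,\ P\in\mathcal P_K}\ \min_{\|\theta\|_0\le k}\mathcal E(\theta)\asymp(s/k)^{a/2}.$$

The case $q=\infty$ parallels the bound on the support of the Lasso in [4]. The proofs for this section are in Appendix A.

## 3 Minimax Lower Bound

Let $\phi(j)=j\log(ep/j)$, which increases on $[1,p]$ to $\phi(p)=p$. Define
$$\rho_n=1\wedge\frac{\phi(s)}n,\qquad m(N)=\min\{j\in\{s,\dots,p\}:\phi(j)\ge N\wedge p\},$$
$$\psi_b(N)=\Big(\frac s{m(N)}\Big)^b\Big(1\wedge\frac pN\Big),\qquad \psi_\infty(N)=0.$$
Here $\rho_n$ is the standard sparse regression rate [13], and $m(N)$ is roughly the number of features that $N$ observations can locate. For $\phi(s)\le N\le p$, we have $m(N)\asymp N/\log(ep/N)$.

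**Theorem 2.** *For every $1\le q\le\infty$,*
$$\sup_{\delta\ge0}\inf_{\hat\theta}\sup_{\theta_0,P}\mathbb E\,\mathcal E(\hat\theta)\gtrsim\rho_n+\psi_{a/2}(N),\qquad
\sup_{\delta\ge0}\inf_{\hat\theta}\sup_{\theta_0,P}\mathbb E\|\hat\theta-\theta^*\|^2\gtrsim\rho_n+\psi_a(N).$$
*The $\psi$ terms are lower bounds at $\delta=\delta_*$, even if $\theta_0$ is known and the design is Gaussian.*

The exponent has a simple interpretation. Suppose that $m$ features outside the support of $\theta_0$ each have correlation about $m^{-1/2}$ with the signal. They add nothing to standard prediction, but shifting weight to them lowers the adversarial risk by about $(s/m)^{a/2}$. Once $m$ reaches $m(N)$, the learner cannot find them.

For $q\le2$ this gain does not decay with $m$, and nonlinear predictors do not remove the obstruction. Define $R(f)$ for a Borel function $f$ by replacing $\theta^\top x^*$ with $f(x^*)$ and the maximum with a supremum.

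**Theorem 3.** *For each $\eta\in(0,1)$ there are $K,\delta,c,p_0>0$ with the following property. Let $1\le q\le2$, $p\ge p_0$ and $N\le cp$. For every learner returning a predictor $\hat f$, there is a Gaussian design in $\mathcal P_K$ such that, with $\theta_0=(1,0,\dots,0)^\top$,*
$$R(\theta^*)\le1+\eta,\qquad R(0)=2,\qquad \mathbb E\,R(\hat f)\ge2-\eta.$$

In this model $O(\log p)$ observations suffice for standard learning, and a robust predictor nearly reaches the noise level. Yet order $p$ observations are needed to improve appreciably on predicting zero. The proofs are in Appendix B.

## 4 Two-stage Estimator with Truncated Gradients

Like the method of [21], our estimator starts from a standard estimate of $\theta_0$. The second stage estimates only $O(\log N)$ gradients of $F$. These vectors have bounded Euclidean norm. Such vectors can be estimated in $\ell_q$, for $q>2$, with only logarithmic dependence on $p$ by thresholding, a phenomenon due to Donoho and Johnstone [8]. We also borrow gradient sparsification, used in [18] to reduce communication, and the multistage use of fresh data [1].

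### 4.1 Estimator description

**Stage 1.** Apply the Lasso, with penalty of order $\sqrt{\log(ep/s)/n}$, to $\lfloor n/2\rfloor$ labeled observations. Let $\hat\theta_0$ be a nearest point of $\Theta_s$ to the result. Then
$$\mathbb E\|\hat\theta_0-\theta_0\|^2\lesssim\rho_n.\tag{2}$$
Indeed, by [3, Sections 4 and 8], when $n\ge C\phi(s)$ the conditional mean squared error of the Lasso is $O(\phi(s)/n)$ outside a design event of probability $O(e^{-cn})$. Projection at most doubles the error and keeps it below $2$. If $\delta=0$, return $\hat\theta_0$.

**Stage 2.** Set $\theta_c=\hat\theta_0$, $G=4K(1\wedge\delta\omega)$, and
$$\mathcal C=\{(\theta,t):\delta\|\theta\|_{q'}\le t\le T\},\qquad \mathcal B=\{\theta:\|\theta-\theta_c\|\le G\}\times[0,T].$$
Take $L$ and $\mu=c(K,4K)\wedge(L/2)$ from Proposition 1, and put $\kappa=1-\mu/L$. From the unused covariates, form disjoint batches of sizes
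$$B_k=\lfloor(1-\kappa)\kappa^{k_0-k}N/2\rfloor,\qquad k=1,\dots,k_0,$$
where $k_0$ is the largest integer for which $B_1\ge\phi(s)$. If there is no such $k_0\ge1$, return $0$.

Start at $z_1=(\theta_c,0)$. At step $k$:

1. Average the gradient in $(\theta,t)$ of $\ell(x^\top(\theta-\hat\theta_0),t)$ over batch $k$, at the point $\bar z_k=\Pi_{\mathcal B}z_k$.
2. Among its first $p$ coordinates, keep the $m(B_k)$ largest in absolute value and set the others to zero. Keep the last coordinate. Call the result $\hat g_k$.
3. Set $z_{k+1}=\Pi_{\mathcal C}(\bar z_k-\hat g_k/L)$.

Return the $\theta$ component $\hat\theta$ of $z_{k_0+1}$. This stage uses one pass over the data and $O(\log N)$ convex projections.

### 4.2 Convergence rate

**Theorem 4.** *For every $1\le q\le\infty$, uniformly over $\delta\ge0$, $\theta_0\in\Theta_s$ and $P\in\mathcal P_K$,*
$$\mathbb E\,\mathcal E(\hat\theta)\lesssim\rho_n+\psi_{a/2}(N),\qquad \mathbb E\|\hat\theta-\theta^*\|^2\lesssim\rho_n+\psi_a(N).$$

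When $N\le p$, the Euclidean error of $\hat g_k$ need not be small, so the usual analysis of inexact gradient descent does not give consistency. The proof in Appendix C shows that projection onto $\mathcal C$ removes most of this error. What remains is a weighted sum that emphasizes only the largest coordinates.

Theorems 2 and 4 together give the main result.

**Corollary 1.** *For all $1\le q\le\infty$, $1\le s\le p/8$ and $2\le n\le N$,*
$$\sup_\delta\inf_{\hat\theta}\sup_{\theta_0,P}\mathbb E\,\mathcal E(\hat\theta)\asymp\rho_n+\psi_{(q-2)_+/2}(N),$$
$$\sup_\delta\inf_{\hat\theta}\sup_{\theta_0,P}\mathbb E\|\hat\theta-\theta^*\|^2\asymp\rho_n+\psi_{(q-2)_+}(N).$$

Since $\psi_b(N)\le\rho_n$ for $b\ge1$, the second terms become negligible at $q=4$ and $q=3$, respectively.

## 5 Properties of the Proposed Method

The proofs for this section are in Appendix D.

### 5.1 Adversarial training needs exponentially more data

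For fixed $s$, fixed accuracy and $q>2$, Theorem 4 requires $O(\log p)$ observations. No choice of training radius or pseudo-labels gives adversarial training this property when $q$ is finite.

**Proposition 2.** *Let $2<q<\infty$, $x\sim N(0,I_p)$ and $\delta=\delta_*$, and let $\theta_0$ have $s$ entries equal to $s^{-1/2}$. Suppose $N\le c\,s^{1-2/q}p^{2/q}$. With probability at least $1-e^{-cp}$, for all $\delta'>0$ and all targets with $\|\tilde y\|\le2\sqrt N$, every minimizer $\tilde\theta$ of*
$$\sum_{i=1}^N\big(|x_i^\top\theta-\tilde y_i|+\delta'\|\theta\|_{q'}\big)^2$$
*has $\mathcal E(\tilde\theta)\ge c$. The same holds for any criterion that is nondecreasing in the absolute residuals and strictly increasing in $\|\theta\|_{q'}$.*

The last statement covers the $\ell_q$ version of the plug-in method of [21] with the sample covariance, even when it is given $\theta_0$.

### 5.2 The amount of unlabeled data

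Let $n\ge\phi(s)$. Corollary 1 gives the total sample size at which the robust excess risk reaches the standard rate $\rho_n$.

- For $q\le2$, it is $N\asymp np/\phi(s)$.
- For $2<q<4$, it is $N\asymp s\log p\,\big(n/(s\log p)\big)^{2/(q-2)}$, provided this number is at most $\sqrt p$.
- For $q\ge4$, no unlabeled data are needed.

### 5.3 Dense models and classification

For $q>2$, a sufficiently strong attack can take the place of sparsity. In the next theorem $s$ is any integer in $[1,p/8]$ for which $\delta\ge\delta_*$. It places no restriction on the model.

**Theorem 5.** *Let $q>2$, $\delta\ge\delta_*$, $P\in\mathcal P_K$ and $N=n$. Consider either*

1. *the regression model with an arbitrary, possibly dense, $\theta_0$ satisfying $\|\theta_0\|\le1$; or*
2. *arbitrary labels $y\in\{\pm1\}$ with $\mathbb P(y=1\mid x)\in[1/K,1-1/K]$, and the adversarial logistic risk $\mathbb E\log(1+e^{\delta\|\theta\|_{q'}-yx^\top\theta})$.*

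*Run Stage 2 on the gradients of the labeled loss, with $\theta_c=0$ and suitable constants $G,L,\mu$. Its expected excess risk over the best linear predictor is $O(\rho_n+\psi_{a/2}(n))$.*

In case 1 with $2<q<4$ and $\delta=\delta_*$, this rate is optimal by Theorem 2. Standard regression over the unit ball needs order $p$ observations. So, at fixed radius, robust learning can be exponentially easier than standard learning for $q>2$, while Theorem 3 shows that it can be exponentially harder for $q\le2$.

## 6 Conclusions and Future Directions

Sparsity of the regression model alone permits high-dimensional robust learning exactly when $q>2$. It gives the standard excess risk rate without unlabeled data exactly when $q\ge4$. The method that achieves this estimates a few gradients in place of the covariance matrix.

Our results concern the prediction risk with Gaussian noise of known variance and bounded signal-to-noise ratio. The noise-free risk emphasized in [21] has an additional kink at $\theta_0$ and is not covered. It would also be useful to find the minimax rate at each individual radius, and to treat attack norms without coordinate structure.

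## Appendix A: Proofs in Section 2

### A.1 Proposition 1

(1) With $\Phi$ the standard normal distribution function, $A'=2\Phi-1$ and $0<A''<1$. Hence, for $t\ge0$,
$$\nabla^2\ell(r,t)=2\begin{pmatrix}1+tA''(r)&A'(r)\\A'(r)&1\end{pmatrix}\succeq2(1-|A'(r)|)I.$$
For $t\le T$ this matrix is bounded and $|\partial_r\ell|\le(2+2T)|r|$. Since $\operatorname{Cov}(x)\preceq KI$, convexity and the upper bounds follow.

Let $r=x^\top(\theta-\theta_0)$ with $\|\theta-\theta_0\|\le M$. By Cauchy–Schwarz and the sub-Gaussian fourth moment bound, there is $M'=M'(K,M)$ such that
$$\mathbb P(|r|>M')\le\tfrac12,\qquad \mathbb E[(v^\top x)^2\mathbf 1_{|r|>M'}]\le\|v\|^2/(2K).$$
Restricting the expected Hessian to $\{|r|\le M'\}$ gives the lower bound.

(2) With $u=\theta-\theta_0$ and $t=\delta\|\theta\|_{q'}$,
$$R(\theta)\ge\|u\|^2/K+1+2A(0)t+t^2,$$
with equality at $\theta_0$. So a minimizer exists, and it is unique by part 1. Write $u^*=\theta^*-\theta_0$. Comparison with $R(0)\le K+1$ gives $\|u^*\|\le K$ and $t^*\le T$, without using sparsity.

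Comparison with $R(\theta_0)$ gives $t^*\le t_0:=\delta\|\theta_0\|_{q'}\le\delta\omega$. If $\delta\omega\le1$ and $S$ is the support of $\theta_0$, it also gives
$$\|u^*\|^2/K\le4(t_0-t^*)\le4\delta\|u^*_S\|_{q'}\le4\delta\omega\|u^*\|.$$

(3) Equation (1) is the subgradient optimality condition, with $\nu=2\mathbb EA(x^\top u^*)+2t^*\asymp1$. Moreover, $\nu\delta\|w\|=\|\nabla_\theta F(z^*)\|\lesssim\|u^*\|\lesssim\delta\omega$.

(4) By (1), for $z=(\theta,t)$,
$$\langle\nabla F(z^*),z-z^*\rangle=\nu(t-\delta w^\top\theta),\tag{3}$$
which is nonnegative if $t\ge\delta\|\theta\|_{q'}$. Convexity of $F$ gives the first inequality. Strong convexity gives the second when $\|\theta-\theta^*\|\le1$, and convexity of $R$ extends it to all $\theta$. ∎

For $1<q<\infty$, the equality case of Hölder's inequality in (1) gives
$$\theta^*=\|\theta^*\|_{q'}\,w^{[q-1]},\qquad\text{and }\|w\|_q=1\text{ if }\theta^*\ne0.\tag{4}$$

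### A.2 A family of designs

Let $q<\infty$ and $\delta=\delta_*$. For $q>2$, let the first $s$ entries of $\theta_0$ equal $s^{-1/2}$. For $q\le2$, let $\theta_0=(1,0,\dots,0)^\top$. For a nonnegative vector $v$ supported on the last $p-s$ coordinates with $\|v\|\le1/2$, put
$$\Sigma_v=I+\theta_0v^\top+v\theta_0^\top.$$
Its eigenvalues lie in $[1/2,3/2]$. A subscript $v$ refers to the design $N(0,\Sigma_v)\in\mathcal P_K$.

**Lemma 1.** *Suppose $m\ge s$ and every nonzero entry of $v$ is of order $m^{-1/2}$. Let $v'$ be obtained by permuting the last $p-s$ coordinates of $v$. Then, for every $\theta$,*
$$\|\theta_v^*-\theta_{v'}^*\|^2\gtrsim(s/m)^a\|v-v'\|^2,\qquad \mathcal E_v(\theta)+\mathcal E_{v'}(\theta)\gtrsim(s/m)^{a/2}\|v-v'\|^2.$$

*Proof.* By symmetry and uniqueness, $\theta_v^*=(1-\alpha)\theta_0+\beta$, where $\beta$ vanishes on the support $S$ of $\theta_0$. Proposition 1 gives $|\alpha|\le1/2$, so $D:=\|\theta_v^*\|_{q'}\in[\omega/2,\omega]$.

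Gaussian integration by parts gives $\nabla_\theta F(z^*)=\chi\Sigma_v(\theta_v^*-\theta_0)$, where $\chi=\mathbb E\,\partial_r^2\ell\asymp1$. With $\lambda=\nu\delta/\chi\asymp1/\omega$, equation (1) yields
$$\alpha-v^\top\beta=\lambda w^\top\theta_0,\qquad \beta_i+\lambda w_i=\alpha v_i\quad(i\notin S).\tag{5}$$
Since $\beta_iw_i\ge0$, we have $|\beta_i|\le|\alpha|v_i$, and so $|v^\top\beta|\le|\alpha|/4$.

For $q>1$, (4) gives $w^\top\theta_0\asymp\omega$. For $q=1$, the first entry of $\theta_v^*$ is strictly the largest in absolute value, so $w=\theta_0$. In both cases (5) shows that $\alpha>0$ and $\alpha\asymp1$. In particular $\beta_i,w_i\ge0$. By permutation symmetry, $\alpha,D,\lambda,\nu$ are the same for $v'$. Write $\beta',w'$ for its vectors.

*Case $q\le2$.* For $i\notin S$, $w_i$ is a Lipschitz function of $\beta_i$: it equals $(\beta_i/D)^{q'-1}$ if $q>1$, and $0$ if $q=1$. Thus (5) gives $|\beta_i-\beta_i'|\gtrsim|v_i-v_i'|$. This proves the first claim. The second follows from Proposition 1(4).

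*Case $q>2$.* Now (5) reads $Dw_i^{q-1}+\lambda w_i=\alpha v_i$, so $w_i\lesssim\omega/\sqrt m$. Note that $\omega^q=s^{a/2}$. On this range of $w_i$, the derivative of the left side lies between $\lambda$ and
$$\lambda+C\omega^{q-1}m^{-a/2}\lesssim1/\omega.$$
Consequently $w_i\asymp\omega v_i$ and $|w_i-w_i'|\asymp\omega|v_i-v_i'|$. Whenever $v_i\ne v_i'$, we also have $w_i\vee w_i'\asymp\omega/\sqrt m$. Hence
$$|\beta_i-\beta_i'|\ge D(w_i\vee w_i')^{q-2}|w_i-w_i'|\gtrsim(s/m)^{a/2}|v_i-v_i'|,$$
which proves the first claim.

If $\theta^\top\theta_0<1/4$, then $\|\theta-\theta_v^*\|\ge1/4$, so $\mathcal E_v(\theta)\gtrsim1$. Otherwise $\|\theta\|_{q'}\ge\omega/4$ by Hölder's inequality. Proposition 1(4) then gives
$$\begin{aligned}\mathcal E_v(\theta)+\mathcal E_{v'}(\theta)&\gtrsim1-\Big\|\frac{w+w'}2\Big\|_q\ge\frac1q\sum_i\Big[\frac{w_i^q+(w_i')^q}2-\Big(\frac{w_i+w_i'}2\Big)^q\Big]\\&\gtrsim\sum_i(w_i\vee w_i')^{q-2}(w_i-w_i')^2\gtrsim(s/m)^{a/2}\|v-v'\|^2.\qquad∎\end{aligned}$$

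### A.3 Theorem 1

The upper bounds are immediate for $\delta=0$, so let $\delta>0$. If $q=\infty$, then $|w_i|=1$ on the support of $\theta^*$. Hence $\|\theta^*\|_0\le\|w\|^2\lesssim s$.

If $2<q<\infty$, then $w_{(j)}\lesssim\omega/\sqrt j$, and (4) gives the coordinate bound. Let $\theta^k$ keep the $k$ largest entries of $\theta^*$. Since $R(\theta^k)\le F(\theta^k,t^*)$, smoothness gives
$$\mathcal E(\theta^k)\le\nu t^*\sum_{j>k}w_{(j)}^q+\frac L2\sum_{j>k}(\theta^*_{(j)})^2\lesssim(s/k)^{a/2}.$$
For $q\le2$, use $\mathcal E(0)\le K$.

For the lower bound, let $v$ have $2k$ entries equal to $(8k)^{-1/2}$. Any $k$-sparse $\theta$ vanishes on at least $k$ of them. Swap $k$ such coordinates with $k$ of the last $p-s$ coordinates on which both $v$ and $\theta$ vanish. The resulting $v'$ satisfies $\|v-v'\|^2=1/4$ and $\mathcal E_{v'}(\theta)=\mathcal E_v(\theta)$. Apply Lemma 1 with $m=k$. ∎

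## Appendix B: Proofs in Section 3

### B.1 Theorem 2

We use two standard facts.

- *Packing* [11, Lemma 4.10]. For $1\le j\le d/4$, there is a set of at least four vectors in $\{0,1\}^d$, each with $j$ ones, with pairwise Hamming distances at least $j/2$ and log-cardinality at least $cj\log(ed/j)$.
- *Fano's inequality* [19, Chapter 2]. If $M\ge3$ distributions have pairwise Kullback–Leibler divergences at most $c\log M$, for a small absolute $c$, then every test among them has maximal error probability bounded below by an absolute constant.

Consequently, suppose that the losses of every decision under any two such hypotheses sum to at least $\Delta$. Then the minimax expected loss is $\gtrsim\Delta$, as one sees by choosing the hypothesis under which the decision has the smallest loss.

For the term $\rho_n$, take $\delta=0$, $\Sigma=I$ and $\theta_0=\gamma\sqrt{\rho_n/s}\,\zeta$. Here $\zeta$ ranges over a packing with $(d,j)=(p,s)$, and $\gamma$ is a small constant. Both losses equal $\|\hat\theta-\theta_0\|^2$. The squared separations are of order $\gamma^2\rho_n$ and the divergences are at most $\gamma^2\phi(s)$, which gives the bound.

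For the $\psi$ terms, let $q<\infty$ and use the designs of Appendix A.2. Put $m=m(N)$ and $j=m\wedge\lfloor(p-s)/4\rfloor\asymp m$. Take a packing with $j$ ones on the last $p-s$ coordinates. Its log-cardinality is $\gtrsim\phi(m)$. On those coordinates, set
$$v=\frac{\gamma\zeta}{\sqrt m}\quad\text{if }N<p,\qquad v=\frac{\mathbf 1+\gamma\sqrt{p/N}\,\zeta}{4\sqrt p}\quad\text{if }N\ge p.$$
For a fixed $\gamma\le1/2$, these vectors satisfy the conditions of Lemma 1. Distinct members have $\|v-v'\|^2\asymp\gamma^2(1\wedge p/N)$, with absolute constants.

The law of $y$ given $x$ does not depend on $v$. The divergence between two samples is therefore at most
$$CN\|\Sigma_v-\Sigma_{v'}\|_F^2\le C'\gamma^2(N\wedge p)\le C'\gamma^2\phi(m).$$
Choose $\gamma$ small, and apply Fano's inequality and Lemma 1. ∎

### B.2 Theorem 3

Let $g\sim N(0,I_{p-1})$ and $g_0\sim N(0,1)$ be independent. For a unit vector $v$ and a large constant $M$, set
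$$x=(\tau v^\top g+g_0/M,\ Mg),\qquad \tau=\sqrt{1-M^{-2}},\qquad \delta=\sqrt M.$$
This design lies in $\mathcal P_K$ for some $K=K(M)$. Since $x_1\sim N(0,1)$, we have $R(0)=2$. The vector $\theta=(0,\tau v/M)$ has residual $g_0/M+\epsilon$ and $\delta\|\theta\|_{q'}\le M^{-1/2}$. So $R(\theta^*)\le1+\eta$ for large $M$.

Given $f$, let $\bar f(g)$ be $f(0,Mg)$ clipped to $[-\delta,\delta]$. The attacker can set $x_1$ to zero whenever $|x_1|\le\delta$. Thus, for large $M$,
$$R(f)\ge\mathbb E\big[\mathbf 1_{|x_1|\le\delta}\big(1+(x_1-\bar f)^2\big)\big]\ge1+\mathbb E(x_1-\bar f)^2-\eta/3.$$
Let $\beta_f=\mathbb E[g\bar f(g)]$, and let $u_f$ be a unit vector in its direction (arbitrary if $\beta_f=0$). Bessel's inequality gives
$$\mathbb E(x_1-\bar f)^2\ge1-2\tau v^\top\beta_f+\|\beta_f\|^2\ge1-(v^\top u_f)^2.$$

Draw $v$ uniformly from the sphere. One observation has divergence $\log M$ from the model in which $x_1$ and $g$ are independent. Hence the mutual information between $v$ and the data is at most $N\log M$. For a fixed unit vector $u$, the event $(v^\top u)^2>\eta/3$ has probability at most $2e^{-\eta(p-1)/6}$. Applying the data-processing inequality to this event gives
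$$\mathbb P\big((v^\top u_{\hat f})^2>\eta/3\big)\le\frac{N\log M+\log2}{\eta(p-1)/6-\log2}\le\eta/3$$
for $p\ge p_0$ and $N\le cp$. The average of $\mathbb ER(\hat f)$ over $v$ is therefore at least $2-\eta$. ∎

## Appendix C: Proofs in Section 4

We analyze Stage 2 for a general $F$, so that the argument also gives Theorem 5. Assume $\|\theta_c\|\le1$, $0<G\lesssim1\wedge\delta\omega$, and the following.

- **(C1)** $0\preceq\nabla^2F\preceq LI$ on $\mathbb R^p\times[0,T]$, and $\nabla^2F\succeq\mu I$ on $\mathcal B$, where $L,\mu\asymp1$ and $\mu\le L/2$.
- **(C2)** A point $z^*=(\theta^*,t^*)\in\mathcal B$, with $t^*=\delta\|\theta^*\|_{q'}$, satisfies (1) with $\nu\asymp1$. Also $\|\theta^*\|_{q'}\lesssim\omega$.
- **(C3)** On $\mathcal B$, $\|\nabla_\theta F\|\lesssim G$. Each observation gives an unbiased estimate of $\nabla F$. Its first $p$ coordinates have sub-exponential norm $\lesssim G$, and its last has sub-exponential norm $\lesssim1$.

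These conditions imply $\|w\|\lesssim G/\delta\lesssim\omega$ and $\|\theta^*\|\lesssim1$.

We first record some facts about the rates. For $B\ge\phi(s)$, the definition of $m(B)$ gives
$$B\wedge p\le\phi(m(B))\le2(B\wedge p).\tag{6}$$
For fixed $0\le b<1$ and $s\le j\le m\le p$, the inequality $\log(ep/j)\le(1+\log(m/j))\log(ep/m)$ gives
$$(s/j)^b\phi(j)\lesssim(j/m)^{(1-b)/2}(s/m)^b\phi(m).\tag{7}$$
Put $\eta_b(B)=\phi(s)/B+\psi_b(B)$. For $b\ge1$, (6) gives $\eta_b(B)\asymp\phi(s)/B$. Together with (6) and (7) for $b<1$, this yields
$$\eta_b(B)\lesssim(N/B)\,\eta_b(N)\qquad\text{for }\phi(s)\le B\le N.\tag{8}$$
Only $b=a$ and $b=a/2$ are used below.

### C.1 Error of a truncated gradient

Fix a point of $\mathcal B$ and a batch of size $B\ge\phi(s)$. Write $\nabla F-\hat g=(e,e_0)$ with $e\in\mathbb R^p$. Define
$$U_j=G^{-2}\sum_{i\le j}e_{(i)}^2,\qquad H=1+\|e\|/G,\qquad
Q_b=\begin{cases}G^{-2}\sum_j\big(1\wedge\frac sj\big)^be_{(j)}^2,&0\le b<1,\\ U_s,&1\le b\le\infty.\end{cases}$$
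For $0<b<\infty$ and any weights $\pi\in[0,1]^p$ with $\sum_i\pi_i\le s$,
$$\sum_i\pi_i^be_i^2\le G^2Q_b.\tag{9}$$
For $b<1$ this follows from $\pi_{(j)}\le1\wedge(s/j)$ and rearrangement. For $b\ge1$ it follows from $\sum_i\pi_i^b\le s$.

**Lemma 2.** *For each fixed $r\ge0$, $\mathbb E[H^rQ_b]\le C_r\,\eta_b(B)$. Also $\mathbb Ee_0^2\lesssim1/B$.*

*Proof.* The second claim is immediate from (C3). Let $g=\nabla_\theta F$, let $g+\xi$ be its batch estimate before truncation, and put $Y_j=G^{-2}\sum_{i\le j}\xi_{(i)}^2$.

For $s\le j\le p$, we have $\log(ep/j)\le B$. With $\tau=C\sqrt{\log(ep/j)/B}$, Bernstein's inequality therefore gives
$$\mathbb P(|\xi_i|>uG\tau)\le2(ep/j)^{-u}\qquad(u\ge1).$$
For fixed $r\ge1$, Jensen's inequality and integration of this tail yield
$$\mathbb E(Y_j/j)^r\le\tau^{2r}+\frac1j\sum_i\mathbb E\big[|\xi_i/G|^{2r}\mathbf 1_{|\xi_i|>G\tau}\big]\le C_r\tau^{2r}.$$
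Thus $\|Y_j\|_{L^r}\le C_r\phi(j)/B$.

Let $m=m(B)$. We claim that
$$\|U_j\|_{L^r}\le C_r\,\phi(j)/B\quad(s\le j\le m),\qquad \|U_p\|_{L^r}\le C_r(1\wedge p/B).\tag{10}$$
If $m=p$, then $e=-\xi$ and the claim follows from (6).

If $m<p$, then $B\le\phi(m)\le2B$ and $B<p$. Let $I$ be the set of retained coordinates. On $I$ we have $e_i=-\xi_i$. Off $I$ we have $e_i=g_i$ and $|g_i+\xi_i|\le\|(g+\xi)_I\|/\sqrt m$. Hence, for all $i$,
$$|e_i|\le|\xi_i|+CG(1+\sqrt{Y_m})/\sqrt m,\qquad\text{and}\qquad U_p\le Y_m+C.$$
Since $j/m\le\phi(j)/B$ for $j\le m$, this proves (10).

By (10), every fixed moment of $H$ is bounded. So it suffices to show $\|Q_b\|_{L^2}\lesssim\eta_b(B)$. For $b\ge1$ this is (10). For $b<1$, group the ranks dyadically:
$$Q_b\le2\sum_j(s/j)^bU_j+(s/m)^bU_p,$$
where $j$ ranges over $m$ and the numbers $s,2s,4s,\dots$ below $m$. By (10), (7) and (6), the $L^2$ norm of the right side is $O(\psi_b(B))$. ∎

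### C.2 Effect of the error on the optimum

The next lemma is deterministic.

**Lemma 3.** *For every $e\in\mathbb R^p$ and $z=(\theta,t)\in\mathcal C$,*
$$\Big\|\Pi_{\mathcal C}\Big(z^*-\frac{\nabla F(z^*)-(e,0)}L\Big)-z^*\Big\|^2\le CH^CQ_a,\tag{11}$$
$$e^\top(\theta-\theta^*)\le\tfrac12\langle\nabla F(z^*),z-z^*\rangle+\|z-z^*\|^2+CH^CQ_{a/2}.\tag{12}$$

*Proof.* Let $\tilde z$ be the projection in (11). By (3), $z^*=\Pi_{\mathcal C}(z^*-\nabla F(z^*)/L)$. Since projection is nonexpansive,
$$\|\tilde z-z^*\|\le\|e\|/L\lesssim H.\tag{13}$$
For $q\le2$, we have $\|e\|^2=G^2Q_0$, and both claims follow from (13), (3) and Young's inequality.

Let $q>2$ and set $h_i=|w_i|+|e_i|/(\nu\delta)$. Then $\|h\|\le C_1\omega H$ for a constant $C_1$. We will choose a set $J$ of large coordinates and write
$$e=e_J+\nu\delta d,\qquad d_J=0.$$

We use the following comparison. Suppose $z'=(\theta',t')\in\mathcal C$ and $\Lambda\ge\|w+d\|_q$ satisfy $\Lambda t'=\delta(w+d)^\top\theta'$. The linear functional given by $g'=(-\nu\delta(w+d),\nu\Lambda)$ is then nonnegative on $\mathcal C$ and vanishes at $z'$. Thus $z'=\Pi_{\mathcal C}(z'-g'/L)$, and nonexpansiveness gives
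$$\|\tilde z-z^*\|\le2\|z'-z^*\|+\big(\|e_J\|+\nu|\Lambda-1|\big)/L.\tag{14}$$

*Case $q=\infty$.* Take $J=\{i:h_i>1/2\}$. Then $|J|\lesssim sH^2$, so $\|e_J\|^2\lesssim H^2U_s$. Off $J$ we have $\theta_i^*=0$ and $|w_i|+2|d_i|\le1$. Therefore (14) applies with $z'=z^*$ and $\Lambda=1$, which proves (11). Also,
$$2\delta d^\top(\theta-\theta^*)=\delta(w+2d)^\top\theta-\delta w^\top\theta\le t-\delta w^\top\theta.$$
Together with (3) and Young's inequality for $e_J$, this proves (12).

*Case $2<q<\infty$.* Put
$$\pi_i=1\wedge\frac{sh_i^2}{(C_1\omega H)^2},\qquad J=\{i:\pi_i=1\}.$$
Then $\sum_i\pi_i\le s$, so (9) gives $\|e_J\|^2\lesssim Q_a\wedge Q_{a/2}$. Off $J$, we have $h_i^2\lesssim H^2s^{-2/q}\pi_i$ and $d_i^2\lesssim\omega^2e_i^2/G^2$. Since $\omega^2=s^{a/q}$, (9) also gives
$$V_1:=\sum_ih_i^{q-2}d_i^2\lesssim H^aQ_{a/2},\qquad V_2:=\omega^2\sum_ih_i^{2q-4}d_i^2\lesssim H^{2a}Q_a.$$

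To prove (12), apply $u\le1+(u^q-1)/q$ and Taylor's formula, using $\|w\|_q\le1$:
$$\|w+2d\|_q\le1+2d^\top w^{[q-1]}+CV_1.$$
We have $\delta(w+2d)^\top\theta\le t\|w+2d\|_q$, and $\delta\theta^*=t^*w^{[q-1]}$ by (4). Therefore
$$2\delta d^\top(\theta-\theta^*)\le t-\delta w^\top\theta+2(t-t^*)\,d^\top w^{[q-1]}+CTV_1.$$
By Cauchy–Schwarz, $(d^\top w^{[q-1]})^2\le\|w\|_q^qV_1\le V_1$. Multiply the last display by $\nu/2$, add $e_J^\top(\theta-\theta^*)$, and apply (3) and Young's inequality. This gives (12).

To prove (11), the mean value theorem and Cauchy–Schwarz give
$$W:=\big|\|w+d\|_q^q-\|w\|_q^q\big|\le q\sum_ih_i^{q-1}|d_i|\lesssim H\sqrt{V_2},$$
$$\omega\big\|(w+d)^{[q-1]}-w^{[q-1]}\big\|\lesssim\sqrt{V_2}.$$
If $W>1/2$, then $1\lesssim H\sqrt{V_2}$, and (13) suffices. Suppose $W\le1/2$. If $\theta^*=0$, take $z'=0$ and $\Lambda=1\vee\|w+d\|_q$. Otherwise $\|w\|_q=1$, and we take
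$$\Lambda=\|w+d\|_q,\qquad z'=\Big(\|\theta^*\|_{q'}\Big(\frac{w+d}\Lambda\Big)^{[q-1]},\ t^*\Big).$$
In both cases the conditions for (14) hold and $|\Lambda-1|\le W$. By (4), $\|\theta^*\|_{q'}\lesssim\omega$ and $\|\theta^*\|\lesssim1$, we also have $\|z'-z^*\|\lesssim\sqrt{V_2}+W$. Now (14) proves (11). ∎

### C.3 Convergence of the iteration

**Lemma 4.** *If $k_0\ge1$, the final iterate $z^+=z_{k_0+1}$ satisfies*
$$\mathbb E\|z^+-z^*\|^2\lesssim\eta_a(N),\qquad \mathbb EF(z^+)-F(z^*)\lesssim\eta_{a/2}(N).$$

*Proof.* By (C1), the map $z\mapsto z-\nabla F(z)/L$ is $\kappa$-Lipschitz on $\mathcal B$. Also $\|\bar z_k-z^*\|\le\|z_k-z^*\|$. Nonexpansiveness and (11), applied to the error at step $k$, give
$$\|z_{k+1}-z^*\|\le\kappa\|z_k-z^*\|+|e_0|/L+CH^C\sqrt{Q_a}.$$
Let $\Delta_k^2=\mathbb E\|z_k-z^*\|^2$. Batch $k$ is independent of $\bar z_k$, and $B_k\asymp\kappa^{k_0-k}N$. Lemma 2 and (8) therefore give
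$$\Delta_{k+1}\le\kappa\Delta_k+C\kappa^{-(k_0-k)/2}\sqrt{\eta_a(N)}.$$
We have $\Delta_1\lesssim1$, and maximality of $k_0$ gives $\kappa^{k_0}\lesssim\phi(s)/N$. Summing the geometric series,
$$\Delta_{k_0}^2+\Delta_{k_0+1}^2\lesssim\eta_a(N).$$

For the risk, write $z^+=(\theta^+,t^+)$, $\bar z=\bar z_{k_0}$ and $D=\langle\nabla F(z^*),z^+-z^*\rangle$. The last projection satisfies
$$\langle\hat g_{k_0}+L(z^+-\bar z),\ z^+-z^*\rangle\le0.$$
Since $\nabla F$ is $L$-Lipschitz, this implies
$$D\le e^\top(\theta^+-\theta^*)+C\big(\|\bar z-z^*\|^2+\|z^+-z^*\|^2+e_0^2\big).$$
Apply (12), move $D/2$ to the left, and take expectations. Lemma 2 and $\eta_a\le\eta_{a/2}$ give $\mathbb ED\lesssim\eta_{a/2}(N)$. Finally, $F(z^+)-F(z^*)\le D+\frac L2\|z^+-z^*\|^2$. ∎

### C.4 Theorem 4

For $\delta=0$, use (2). If no batch can be formed, then $\rho_n\asymp1$, and the zero vector has bounded loss.

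Otherwise, condition on $\hat\theta_0$. Let $\hat F$ and $\hat z^*$ be defined like $F$ and $z^*$, with $\hat\theta_0$ in place of $\theta_0$ and with the true design $P$. Proposition 1 gives (C1), (C2) and the gradient bound in (C3) for $\hat F$. For the rest of (C3), put $r=x^\top(\theta-\hat\theta_0)$, which has sub-Gaussian norm $\lesssim G$ on $\mathcal B$. The $i$th gradient coordinate is at most $C|x_i||r|$ in absolute value, and the last is at most $C(1+|r|)$. So Lemma 4 applies to $\hat F$ and $\hat z^*$.

Put $\Delta_0=\|\hat\theta_0-\theta_0\|$. Since $\hat F$ is a translate of $F$, we have $\|\nabla\hat F-\nabla F\|\le L\Delta_0$ on $\mathbb R^p\times[0,T]$. The points $z^*$ and $\hat z^*$ minimize $F$ and $\hat F$ over $\mathcal C$, and both have bounded norm. Adding their optimality inequalities and using strong convexity gives $\|\hat z^*-z^*\|\lesssim\Delta_0$. Thus
$$\|z^+-z^*\|\lesssim\|z^+-\hat z^*\|+\Delta_0.$$
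Since $z^+\in\mathcal C$ and $F$ increases in $t$,
$$\mathcal E(\hat\theta)\le F(z^+)-F(z^*)\le\hat F(z^+)-\hat F(\hat z^*)+L\Delta_0\|z^+-z^*\|.$$
Both bounds now follow from Lemma 4, (2) and $\phi(s)/N\le\rho_n$. ∎

## Appendix D: Proofs in Section 5

### D.1 Proposition 2

The argument uses the link between adversarial training and interpolation studied in [14]. Since $N\le cp$, the smallest singular value of the $N\times p$ Gaussian design matrix is at least $\sqrt p/2$ with probability at least $1-e^{-cp}$. On this event, every admissible $\tilde y$ has an interpolant $\theta^\circ$ with $\|\theta^\circ\|\le4\sqrt{N/p}$. Hence
$$\|\theta^\circ\|_{q'}\le4\sqrt N\,p^{-1/q}\le\omega/4.$$
The interpolant has zero residuals, so every minimizer also satisfies $\|\tilde\theta\|_{q'}\le\omega/4$. Since $\|\theta_0\|_q=1/\omega$, it follows that $\tilde\theta^\top\theta_0\le1/4$. On the other hand, $(\theta^*)^\top\theta_0\ge1/2$ by Proposition 1(2). Proposition 1(4) completes the proof. ∎

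### D.2 Theorem 5

We check (C1)–(C3) with $\theta_c=0$ and $G$ a large constant. Because $\delta\omega\ge1/(8K)$, we have $G\lesssim1\wedge\delta\omega$. For the same reason, $t^*\le T$ implies $\|\theta^*\|_{q'}\lesssim\omega$.

In case 1, the Hessian bounds, the bounds $\|\theta^*-\theta_0\|\le K$ and $t^*\le T$, and equation (1) were proved in Appendix A.1 without sparsity. With $r=x^\top\theta-y$, the vector $2(|r|+t)(\operatorname{sign}(r)x,1)$ is an unbiased gradient satisfying (C3).

In case 2, take $F(\theta,t)=\mathbb E\log(1+e^{t-yx^\top\theta})$. Each label has conditional probability at least $1/K$, so
$$F(\theta,t)\ge(\mathbb E|x^\top\theta|+t)/K,\qquad 1/(2K)\le\partial_tF\le1.$$
The second and fourth moment bounds give $\mathbb E|x^\top\theta|\gtrsim\|\theta\|$. Comparison with $F(0,0)=\log2$ yields $\|\theta^*\|\lesssim1$ and $t^*\le T$, which gives (C2).

The logistic loss has bounded first and second derivatives. This gives (C3) and the upper Hessian bound. For the lower bound on $\mathcal B$, sum over the two labels. The Hessian in direction $(v,\tau)$ is at least
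$$c\,\mathbb E\big[e^{-|x^\top\theta|}\big((v^\top x)^2+\tau^2\big)\big]\gtrsim\|v\|^2+\tau^2,$$
by the truncation used in Appendix A.1.

Lemma 4 now applies in both cases. If no batch can be formed, then $\rho_n\asymp1$ and the zero vector suffices. ∎
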